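# A Stability Analysis of Langevin Dynamics with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liang and Charikar proved a hitting time bound for Stochastic Gradient Langevin Dynamics that survives every uniformly small perturbation of the objective, however rough. We ask what remains of this stability when the injected noise is not isotropic. For every non-degenerate covariance that is not a multiple of the identity, we prove that hitting times are stable in the Hölder norm $C^\alpha$ if and only if $\alpha>1/3$. At the threshold, an arbitrarily small perturbation can make the algorithm follow any prescribed vector field, including gradient ascent. Quantitatively, a perturbation of height $\nu$ and slope $G$ is harmless when $\nu^2G$ is small, up to logarithms, and can cause a delay of $\exp(\Omega(\nu^2G))$ when it is large. For empirical risk minimization with $G$-Lipschitz losses, it follows that the algorithm needs $\widetilde\Theta(G^{2/3})$ samples to reach a local minimum of the population risk in polynomial time.

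## 1 Introduction

An optimization algorithm rarely sees the function that we care about. In statistical learning we want to minimize a smooth population risk $F$, but we are given an empirical risk $f=F+u$. The error $u$ is small in value, yet it may be steep enough to fill the landscape with spurious local minima.

Stochastic Gradient Langevin Dynamics (SGLD) [20] copes with such errors by adding Gaussian noise to each step:
$$x\leftarrow x-\eta\,\nabla f(x)+\sqrt{2\eta}\,\Sigma^{1/2}w,\qquad w\sim N(0,I),\tag{1}$$
with $\Sigma=I/\xi$ for an inverse temperature $\xi$. Zhang, Liang and Charikar [21] bounded its hitting time through a restricted Cheeger constant of the measure $e^{-\xi f}$. As in the perturbation principle of Holley and Stroock [13], this constant changes by a bounded factor when $\sup|u|\le 1/\xi$. Hence SGLD on $f$ reaches an approximate local minimum of $F$, and the roughness of $u$ affects only the stepsize. Jin et al. [14] later found the best tolerance available to polynomial-query algorithms, using a method that first smooths $f$.

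It is natural to regard $\Sigma=I/\xi$ as a convenience. The usual explanation of stability is that noise carries the iterate over low barriers, and any non-degenerate noise does that. On smooth functions, saddle points can be escaped without reference to a stationary distribution [10, 4] and without isotropy [6]. Moreover, the noise of stochastic gradient descent is itself anisotropic [3, 22]. We therefore ask: *if $\Sigma$ is not a multiple of the identity, in which norm must $u$ be small for (1) to ignore it?*

Two other lines of work bear on the question. Physicists know that a periodic potential coupled to two temperatures can produce directed motion, the ratchet effect [19, 9]. This suggests that the uniform norm is too weak. In the other direction, the theory of diffusions with distributional drift is stable for drifts of regularity above $-1/2$ [8], which here means $u\in C^\alpha$ with $\alpha>1/2$. Rough path methods reach regularity $-2/3$ [7, 2], but they need an additional quadratic datum that the norm of a general drift does not control. Without this datum uniqueness can fail [15]. To our knowledge, the threshold for gradient drifts has not been determined.

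**Contributions.** We show that for every anisotropic $\Sigma$ the threshold is the Hölder exponent $1/3$. First, if $u$ is small in $C^\alpha$ for some $\alpha>1/3$, then hitting time bounds for $F$ carry over to $f$. The smallness required is inverse polynomial in all parameters, including the dimension. Second, stability fails at $\alpha=1/3$, and therefore in every weaker Hölder norm and in the uniform norm. Perturbations arbitrarily small in $C^{1/3}$ can replace $-\nabla F$ by any smooth vector field.

Both results are quantitative, and they identify $\sup|u|^2\cdot\sup|\nabla u|$ as the relevant size of a perturbation. As an application, we determine how the sample size must grow with the Lipschitz constant $G$ of the loss. Uniform convergence of gradients [17] calls for about $G^2$ samples, whereas the analysis of isotropic SGLD depends on the roughness only logarithmically. With anisotropic noise, $G^{2/3}$ samples are necessary and sufficient, up to logarithms.

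**Techniques.** The stationary distribution of (1) is not explicit, so we replace isoperimetry by a change of variables, in the manner of Zvonkin [23] and of homogenization theory [1]. One drift *imitates* another if a map close to the identity nearly transforms the first into the second (Section 2.2). Imitation transfers hitting time bounds (Section 2.3). When the effective drift is expanded in powers of $u$, the quadratic term cancels because $\nabla u$ is a gradient (Section 2.4). The cubic term cancels only for isotropic noise (Section 2.5). It contains three factors of $u$ and one derivative, which gives the exponent $1/3$. The same count underlies Onsager's exponent for the Euler equations [5].

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and
$$\|h\|=\sup_x|h(x)|,\qquad \|h\|_{C^k}=\max_{j\le k}\|\nabla^jh\|,\qquad [h]_\alpha=\sup_{x\ne y}\frac{|h(x)-h(y)|}{|x-y|^\alpha}.$$
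A function is called *smooth* if it is bounded and has bounded derivatives of all orders. The closed $\rho$-neighborhood of a set $U$ is $U_\rho$. Each occurrence of "poly" denotes a fixed polynomial.

## 2 Algorithm and main results

### 2.1 The algorithm

Fix a symmetric $d\times d$ matrix with $0\prec\Sigma\preceq I$. Let $1/\xi$ be its smallest eigenvalue, $\kappa$ its condition number, and $\delta=\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)$ its anisotropy. Starting from $x_0\in\mathbb R^d$, the algorithm iterates
$$x_k=x_{k-1}-\eta\,g(x_{k-1})+\sqrt{2\eta}\,\Sigma^{1/2}w_k,\qquad w_k\sim N(0,I).\tag{2}$$
Its hitting time to a set $U$ is $\tau(U)=\min\{k:x_k\in U\}$. We work with bounded functions on all of $\mathbb R^d$, so the rejection step of [21] is omitted.

**Assumption 1 (objective and stochastic gradient).** There are $L,M\ge1$ such that:

- The function $F$ is smooth and $\|F\|_{C^3}\le L$.
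- The function $f=F+u$ is smooth and $\|f\|_{C^3}\le M$.
- The vector $g(x)$ uses fresh randomness, independent of the $w_k$, and satisfies $\mathbb E\,g(x)=\nabla f(x)$ and $|g(x)|\le M$.

The roughness parameter $M$ will constrain only the stepsize. Throughout, $C$ denotes a quantity bounded by $\mathrm{poly}(d,\xi)$. When $\delta>0$, $C_*$ denotes a quantity bounded by $\mathrm{poly}(d,\xi,L,1/\delta)$. Both are at least one and may change from line to line.

### 2.2 Imitation of a drift

For a smooth vector field $b$, the *$b$-diffusion* is $dY=b(Y)\,dt+\sqrt2\,\Sigma^{1/2}dB$. Its generator is
$$\mathcal L_b=A+b\cdot\nabla,\qquad A=\mathrm{tr}(\Sigma\nabla^2),$$
which we apply to vector fields coordinatewise. Thus $\mathcal L_b\,\mathrm{id}=b$.

**Definition.** A smooth field $b'$ *imitates* $b$ with accuracy $\theta$ if there is a smooth vector field $\chi$, the *corrector*, such that $\Phi=\mathrm{id}+\chi$ satisfies
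$$\|\chi\|_{C^1}\le\theta,\qquad \|\mathcal L_{b'}\Phi-b\|\le\theta\,(1+\|b\|).$$

The fields $b'$ and $b$ may be very far apart pointwise. The following lemma, proved in Appendix A, shows that their diffusions are nevertheless close.

**Lemma 1.** *Suppose that $b'$ imitates $b$ with accuracy $\theta\le1$.*

*(a) If $\nabla W$ is smooth, then $\|\mathcal L_{b'}(W\circ\Phi)-\mathcal L_bW\|\le C\theta(1+\|b\|)\|\nabla W\|_{C^2}$.*

*(b) If fields $b_j$ imitate $b'$ with accuracy tending to zero, then they imitate $b$ with accuracy $\theta+o(1)$.*

*(c) If the $b'$-diffusion $X$ and the $b$-diffusion $Y$ share their starting point and Brownian motion, then $\mathbb E\sup_{s\le t}|X_s-Y_s|\le4\theta(1+\|b\|)(1+t)e^{t\|Db\|}$.*

### 2.3 Generic hitting time bounds

For lower bounds we use one fixed vector field. Choose a smooth $\varphi:\mathbb R\to[-1,1]$ with compact support in $(1,2)$, equal to $1$ on $[1.1,1.4]$ and to $-1$ on $[1.6,1.9]$. The *wall* is $h_*(x)=\varphi(|x|)\,x/|x|$. The algorithm *crosses the wall* if it starts in one of the sets $\{|x|\le1\}$ and $\{|x|\ge2\}$ and reaches the other.

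**Theorem 1.** *Let Assumption 1 hold, and suppose that $-\nabla f$ imitates $b$ with accuracy $\theta$ and corrector $\chi$.*

*(a) Let $\|b\|_{C^1}\le L$ and $\rho\in(0,1]$. Suppose that from every starting point the $b$-diffusion hits a closed set $U$ in expected time at most $T$, where $T\ge1$. There is $P=\mathrm{poly}(d,\xi,L,T,1/\rho)$ such that if $\theta\le1/P$ and $\eta\le1/\mathrm{poly}(P,M,\|\chi\|_{C^3})$, then for every $x_0$,*
$$\eta\,\mathbb E\,\tau(U_\rho)\le2T.\tag{3}$$

*(b) Let $b=-\nabla F+\beta h_*$ with $|\beta|\ge CL$. If $\theta\le1/C$ and $\eta\le1/\mathrm{poly}(C,|\beta|,M,\|\chi\|_{C^3})$, then the algorithm crosses the wall within $k$ steps with probability at most $(1+\eta k)e^{-|\beta|/C}$.*

*Proof sketch.* In each case we construct a Lyapunov function for the $b$-diffusion and compose it with $\Phi$. Lemma 1(a) and a Taylor expansion show that the result is a Lyapunov function for the algorithm. See Appendix B.

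### 2.4 Stability above the exponent 1/3

**Theorem 2.** *Let $\alpha\in(1/3,2/5]$, and let $u$ be smooth with $[u]_\alpha\le(3\alpha-1)/C$. For every smooth field $b$, the field $b-\nabla u$ imitates $b$ with accuracy $C[u]_\alpha$. The corrector satisfies $\|\chi\|_{C^3}\le\mathrm{poly}(d,\xi,\|u\|_{C^3})$.*

*Proof sketch.* We solve $(1-\mathcal L_{-\nabla u})\chi=-\nabla u$. The difficulty is to estimate the product $(D\chi)\nabla u$ without paying for $\|\nabla u\|$. We expand $D\chi$ locally in terms of the matrix $H=-\nabla^2(1-A)^{-1}u$. For $3\alpha>1$, this reduces the problem to estimating the explicit product of $H$ and $\nabla u$. Since $H$ is a Hessian, the singular part of that product is the divergence of a quadratic expression in $H$, which $[u]_\alpha^2$ controls. See Appendix C.

Following [21], call $x$ an *$\epsilon$-approximate local minimum* of $F$ if $|\nabla F(x)|\le\epsilon$ and $\nabla^2F(x)\succeq-\sqrt\epsilon\,I$.

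**Corollary 1.** *Let Assumption 1 hold, and let $U,T,\rho$ be as in Theorem 1(a) for $b=-\nabla F$. There is $P=\mathrm{poly}(d,\xi,L,T,1/\rho)$ such that (3) holds for all $\eta\le1/\mathrm{poly}(P,M)$ under either of the following conditions:*

*(i) $\|u\|+[u]_\alpha\le(3\alpha-1)/P$ for some $\alpha\in(1/3,1]$;*

*(ii) $\|u\|\le\nu$ and $\|\nabla u\|\le G$, where $G\ge\nu>0$ and $\nu^2G\log^3(eG/\nu)\le1/P$.*

*If $U$ is the set of $\epsilon$-approximate local minima of $F$, with $\epsilon\le1$ and $\xi\ge\mathrm{poly}(d,\kappa,L,1/\epsilon)$, then one may take $T=\xi$. With $\rho=\epsilon/(3L)$, the algorithm then hits a $2\epsilon$-approximate local minimum of $F$ in at most $2\xi/\eta$ expected steps.*

The proof is in Appendix D. Condition (ii) allows $\nabla u$ to be much larger than $\nabla F$.

### 2.5 Instability at the exponent 1/3

The mechanism is visible in two dimensions. If $\Sigma=\mathrm{diag}(T_1,T_2)$, then to leading order in $\sigma$ the perturbation
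$$u(x)=\sigma\,(2\cos\omega x_1\cos\omega x_2+\sin2\omega x_1)$$
acts as the constant force
$$\sigma^3\omega\,\frac{T_1-T_2}{T_1(T_1+T_2)^2}\,e_1.$$
Unless $T_1=T_2$, a high frequency makes this force large at any small amplitude. Superposing and modulating such ratchets produces an arbitrary field.

**Lemma 2.** *Let $\delta>0$. Let $h$ be a smooth vector field and $\psi$ a smooth function equal to one on the support of $h$, with $\|h\|_{C^3},\|\psi\|_{C^3}\le L$. There is a smooth function $\Psi(x,y)$ on $\mathbb R^{2d}$ with $\|\Psi\|_{C^3}\le C_*$, vanishing when $\psi(x)=0$, that has the following property. For $|\sigma|\le1$ and $\omega\ge1$, put $u(x)=\sigma\Psi(x,\omega x)$. Then there is a smooth $\chi$ with $\|\chi\|_{C^1}\le C_*|\sigma|$ and $\|\chi\|_{C^3}\le C_*\omega^2$ such that, for every smooth field $b_0$,*
$$\big\|\mathcal L_{b_0-\nabla u}(\mathrm{id}+\chi)-b_0-\sigma^3\omega\,h\big\|\le C_*|\sigma|\,(1+\|b_0\|+|\sigma|^3\omega).\tag{4}$$

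See Appendix E for the proof. One frequency suffices to break stability for $\alpha<1/3$. The endpoint needs many.

**Theorem 3.** *Let $\delta>0$. For every smooth function $F$, smooth vector field $b$ and $\theta\in(0,1]$, there is a smooth $u$ with $\|u\|+[u]_{1/3}\le\theta$ such that $-\nabla(F+u)$ imitates $b$ with accuracy $\theta$.*

*Proof sketch.* We divide the force $b+\nabla F$ equally among $N$ widely separated frequencies. The force is cubic in the amplitude, so each part has $C^{1/3}$ norm $O(N^{-1/3})$. The forces add, while the sum still has norm $O(N^{-1/3})$. See Appendix F.

By Lemma 1(c), the choice $b=+\nabla F$ turns noisy gradient descent into noisy gradient ascent. Choosing $b$ to contain a wall gives lower bounds on hitting times.

**Corollary 2.** *Let $\delta>0$, and let $F$ be smooth with $\|F\|_{C^3}\le L$. Run the algorithm on $F+u$ with exact gradients.*

*(a) For all $\nu,K>0$ there is a smooth $u$ with $\|u\|+[u]_{1/3}\le\nu$ such that, for all sufficiently small $\eta$, the wall is crossed within $k$ steps with probability at most $(1+\eta k)e^{-K}$.*

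*(b) If $\nu\le1/C_*$ and $\nu^2G\ge C_*$, there is a smooth $u$ with $\|u\|\le\nu$ and $\|\nabla u\|\le G$ such that, for all $\eta\le1/\mathrm{poly}(C_*,G)$, this probability is at most $(1+\eta k)\exp(-\nu^2G/C_*)$.*

For example, $F(x)=\sin(x_1/4)$ has $|\nabla F|>1/5$ on $\{|x|\le2\}$. Started at the origin, the perturbed algorithm needs exponential time even to find an approximate stationary point of $F$. Part (a) shows that the range of $\alpha$ in Corollary 1(i) is exact. Part (b) shows that the quantity $\nu^2G$ in Corollary 1(ii) is correct up to the logarithm.

No such wall exists when $\delta=0$. The diffusion is then reversible for $e^{-\xi f}$, and the Rayleigh quotient shows that $u$ changes its escape rate from a bounded domain by a factor of at most $e^{2\xi\|u\|}$.

## 3 Applications to empirical risk minimization

Let $f(x)=\frac1n\sum_{i=1}^n\ell(x;a_i)$ for i.i.d. samples $a_i$, and let $F=\mathbb E\,\ell(\cdot\,;a)$. The vector $g$ may be the full gradient or the gradient on a random sample.

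**Assumption 2 (loss and population risk).** For some $G\ge2$ and $L,M\ge1$:

- The population risk is smooth and $\|F\|_{C^3}\le L$.
- Every $\ell(\cdot\,;a)$ is smooth, satisfies $\|\ell(\cdot\,;a)\|_{C^3}\le M$, and equals $F$ outside $\{|x|\le2\}$.
- We have $|\ell(x;a)-F(x)|\le1$ and $|\nabla\ell(x;a)-\nabla F(x)|\le G$.

The second condition confines the dependence on the data to a compact set.

**Theorem 4.** *(a) Let Assumption 2 hold, and let $\epsilon\le1$, $p\le1/2$ and $\xi\ge\mathrm{poly}(d,\kappa,L,1/\epsilon)$. Suppose that*
$$n\ge\mathrm{poly}(\xi)\cdot G^{2/3}\log^2(eG)\log(Mn/p).$$
*With probability at least $1-p$ over the sample, for every $x_0$ and every $\eta\le1/\mathrm{poly}(\xi,M)$, the algorithm hits a $2\epsilon$-approximate local minimum of $F$ in at most $2\xi/\eta$ expected steps.*

*(b) Let $\delta>0$. For every smooth $F$ with $\|F\|_{C^3}\le L$ and every $G\ge2$, there is a loss with population risk $F$ that satisfies Assumption 2 with $M\le C_*G^3$ and has the following property. Let $C_*\le n\le G^{2/3}/C_*$. With probability at least $0.9$ over the sample, for every $\eta\le1/\mathrm{poly}(C_*,G)$, the wall is crossed within $k$ steps with probability at most*
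$$(1+\eta k)\exp\!\big(-G/(C_*n^{3/2})\big).$$

The proof is in Appendix G. In part (b) the ratchet is created by ordinary sampling error. The lower bound concerns the iteration (2) on $f$ itself, and does not apply to methods that first smooth $f$.

## 4 Conclusion

Stability under uniformly small perturbations is special to isotropic noise. Every other constant non-degenerate covariance gives stability exactly above the Hölder exponent $1/3$. By a linear change of variables, a preconditioned iteration retains uniform stability only when its noise covariance is proportional to its preconditioner.

We have not optimized the polynomial factors, and a logarithmic gap remains between Corollaries 1(ii) and 2(b). It would be interesting to find the sharp dependence on $\delta$ as $\delta\to0$, and to treat covariances that vary with the iterate.

## A Proof of Lemma 1

(a) The chain rule gives
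$$\mathcal L_{b'}(W\circ\Phi)=\nabla W(\Phi)\cdot\mathcal L_{b'}\Phi+\mathrm{tr}\big(\nabla^2W(\Phi)\,D\Phi\,\Sigma\,D\Phi^\top\big).$$
Replace $\mathcal L_{b'}\Phi$ by $b$, then $D\Phi$ by $I$, then $\Phi(x)$ by $x$. Each replacement costs at most $C\theta(1+\|b\|)\|\nabla W\|_{C^2}$, and the result is $\mathcal L_bW$.

(b) Let $\Phi_j=\mathrm{id}+\chi_j$ be the map for $b_j$. The field $\Phi\circ\Phi_j-\mathrm{id}=\chi_j+\chi\circ\Phi_j$ is smooth, with $C^1$ norm at most $\theta+o(1)$. Part (a), applied to the coordinates of $\Phi$, shows that $\mathcal L_{b_j}(\Phi\circ\Phi_j)\to\mathcal L_{b'}\Phi$ uniformly.

(c) Itô's formula for $\Phi(X_t)$ gives
$$X_t-Y_t=\chi(X_0)-\chi(X_t)+\int_0^t(\mathcal L_{b'}\Phi-b)(X_s)\,ds+\sqrt2\int_0^tD\chi(X_s)\Sigma^{1/2}dB_s+\int_0^t\big(b(X_s)-b(Y_s)\big)ds.$$
By Doob's inequality, the expected supremum of the stochastic term is at most $2\theta\sqrt{2t}$. Grönwall's inequality completes the proof. ∎

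## B Proof of Theorem 1

A step $\Delta=x_1-x_0$ from $x_0=x$ satisfies $\mathbb E\Delta=-\eta\nabla f(x)$ and $\mathbb E\Delta\Delta^\top=2\eta\Sigma+\eta^2\mathbb E\,gg^\top$. For $\eta\le1$ we also have $\mathbb E|\Delta|^3\le CM^3\eta^{3/2}$. Hence, for smooth $Z$,
$$\big|\mathbb E\,Z(x_1)-Z(x)-\eta\,\mathcal L_{-\nabla f}Z(x)\big|\le CM^3\eta^{3/2}\|Z\|_{C^3}.\tag{5}$$

### B.1 The upper bound

Let $W_0(x)\in[0,T]$ be the expected hitting time of $U$ by the $b$-diffusion. Outside $U$, it is a classical solution of $\mathcal L_bW_0=-1$. After a linear change of variables, the gradient estimate for Poisson's equation [11, (3.15)] states that
$$|\nabla W_0(x)|\le C\Big(T/s+s\sup_{|y-x|\le s}|AW_0(y)|\Big)\tag{6}$$
whenever the closed ball of radius $s$ about $x$ avoids $U$.

Fix $z$ at distance at least $\rho/2$ from $U$, and let $r=\min\{\rho/4,1/(2CL)\}$. Let $S$ be the maximum of $(r-|x-z|)|\nabla W_0(x)|$ over $|x-z|\le r$. If $S>0$, apply (6) at a maximizer, with $s=(r-|x-z|)/2$. On that ball $|\nabla W_0|\le S/s$, so $|AW_0|\le1+LS/s$. We obtain $S\le C(2T+1)+CLrS$, and therefore
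$$|\nabla W_0(z)|\le S/r\le P_1:=2C(2T+1)/r.$$

Now let $s=\min\{\rho/2,1/(8LP_1)\}$. Let $m$ be a probability density that is a product of $d$ rescaled copies of a fixed one-dimensional bump, each supported in $[-s/\sqrt d,s/\sqrt d]$. The function $W=W_0*m$ takes values in $[0,T]$, and $\|W\|_{C^3}\le CT/s^3$. For $x\notin U_\rho$,
$$\mathcal L_bW(x)=-1+\int\big(b(x)-b(y)\big)\cdot\nabla W_0(y)\,m(x-y)\,dy\le-\tfrac78.$$

Put $Z=W\circ\Phi$. For a suitable $P$, Lemma 1(a) gives $\mathcal L_{-\nabla f}Z\le-3/4$ outside $U_\rho$. By (5) and the bound on $\eta$, every step from outside $U_\rho$ decreases $Z$ by at least $\eta/2$ in expectation. Since $0\le Z\le T$, optional stopping yields (3).

### B.2 The lower bound

We treat a start in $\{|x|\le1\}$; the other direction is symmetric. On one of the two intervals in the definition of $\varphi$, say $J=[r_0,r_0+0.3]$, we have $\beta\varphi=-|\beta|$. Choose a smooth radial function $\zeta$ that is $1$-Lipschitz, nondecreasing in $|x|$, constant on $\{|x|\le1\}$ and on $\{|x|\ge2\}$, and equal to $|x|-r_0-0.1$ when $|x|\in J$. It can be chosen with $\|\zeta\|_{C^3}\le C$.

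Put $Z=\zeta\circ\Phi$. Since $|Z-\zeta|\le\theta\le0.05$, we have $Z\le0$ on $\{|x|\le1\}$ and $Z\ge0.1$ on $\{|x|\ge2\}$. Moreover, $0\le Z(x)\le0.1$ implies $|x|\in J$.

We have $\mathcal L_b\zeta\le-|\beta|+L+C$ when $|x|\in J$, and $\mathcal L_b\zeta\le|\beta|+L+C$ everywhere. Let $D=Z(x_1)-Z(x_0)$. Lemma 1(a), inequality (5) and the hypotheses give
$$\mathbb E D\le-\eta|\beta|/2\quad\text{if }0\le Z(x_0)\le0.1,\qquad \mathbb E D\le2\eta|\beta|\quad\text{always}.$$
Also $|D|\le2\eta M+2\sqrt{2\eta}\,|w_1|$. For the stated stepsizes, this implies $\mathbb E[D^2e^{|\beta D|}]\le C_1\eta$, where $1\le C_1=O(d)$.

Take $\lambda=|\beta|/C_1$ and use $e^y\le1+y+y^2e^{|y|}/2$. We get $\mathbb Ee^{\lambda D}\le1$ when $0\le Z(x_0)\le0.1$, and $\mathbb Ee^{\lambda D}\le1+3\eta\beta^2$ always. Let $\tau$ be the first $k$ with $Z(x_k)\ge0.1$. Since $e^{\lambda Z}\le1$ where $Z\le0$,
$$e^{\lambda/10}\,\mathbb P(\tau\le k)\le\mathbb E\,e^{\lambda Z(x_{k\wedge\tau})}\le1+3\beta^2\eta k.$$
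Finally $3\beta^2\le e^{\lambda/20}$ for $|\beta|\ge C$, which proves the claim. ∎

## C Proof of Theorem 2

Write $\mu=[u]_\alpha$ and $v=-\nabla u$. Since $v$ is smooth, the equation $(1-\mathcal L_v)\chi=v$ has a smooth solution on $\mathbb R^d$ [16, Chapter 4]. It satisfies
$$\mathcal L_{b+v}(\mathrm{id}+\chi)=b+\chi+(D\chi)b.$$
So the imitation claim follows once we show $\|\chi\|_{C^1}\le C\mu$. Sections C.2 and C.3 adapt the controlled expansions of [12] and the semigroup argument of [18]. The gradient structure enters in Section C.1. No constant below depends on $\alpha$ unless this is shown.

Let $Q_th(x)=e^{-t}\,\mathbb E\,h(x+\sqrt{2t}\,\Sigma^{1/2}w)$ with $w\sim N(0,I)$. Then $Q_sQ_t=Q_{s+t}$, and $R=\int_0^\infty Q_t\,dt$ inverts $1-A$ on smooth functions. The Gaussian kernel $q_t$ of $Q_t$ satisfies
$$\int|\nabla^jq_t(y)|\,|y|^s\,dy\le Ce^{-t}t^{(s-j)/2}\qquad(0\le j\le3,\ 0\le s\le1).\tag{7}$$

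Derivatives of $q_t$ integrate to zero, so $\|\nabla^jQ_tu\|\le C\mu e^{-t}t^{(\alpha-j)/2}$ for $j=1,2,3$. Put $z=Rv$ and $H=Dz=-\nabla^2Ru$. Then
$$\|Q_tv\|\le C\mu\,t^{(\alpha-1)/2},\qquad \|z\|+\|H\|+[H]_\alpha\le C\mu.\tag{8}$$
For $[H]_\alpha$, compare two points at distance $s$, using $j=2$ for $t\le s^2$ and $j=3$ for $t\ge s^2$. We write $H_x(y)=H(y)-H(x)$.

### C.1 Cancellation of the quadratic term

**Claim 1.** *For all $x$ and $t>0$, we have $|Q_t(H_xv)(x)|\le C\mu^2t^{\alpha-1/2}$.*

*Proof.* Fix $x$ and write $K=H_x$. This matrix is symmetric. Its derivative $\partial_kK_{ij}=-\partial_i\partial_j\partial_kRu$ is symmetric in all three indices. Since $(Az)_i=\sum_{k,l}\Sigma_{kl}\partial_kK_{il}$, the product rule gives
$$(K\,Az)_j=\sum_k\partial_k(K^2\Sigma)_{jk}-\sum_{i,k,l}(\partial_jK_{ki})K_{il}\Sigma_{lk}=\sum_k\partial_k(K^2\Sigma)_{jk}-\tfrac12\,\partial_j\,\mathrm{tr}(K^2\Sigma).$$
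Thus $K\,Az$ is the divergence of a matrix field bounded by $C\mu^2|y-x|^{2\alpha}$. Integration by parts and (7) give $|Q_t(K\,Az)(x)|\le C\mu^2t^{\alpha-1/2}$. By (7) and (8), we also have $|Q_t(Kz)(x)|\le C\mu^2e^{-t}t^{\alpha/2}\le C\mu^2t^{\alpha-1/2}$. The claim follows because $v=z-Az$. ∎

### C.2 Local expansion of the corrector

Fix a coordinate $\phi=\chi_i$ and let $V=e_i+\nabla\phi$, so that $\phi=R(v\cdot V)$. For each base point $x$, define
$$k_x(y)=v(y)\cdot\big(V(y)-V(x)\big),\qquad r_x(y)=V(y)-V(x)-H_x(y)V(x).$$
With $x$ held fixed, the equation for $\phi$ gives
$$\phi=z\cdot V(x)+Rk_x,\qquad \nabla\phi=HV(x)+\nabla Rk_x,\qquad r_x(y)=\nabla Rk_x(y)-\nabla Rk_x(x).\tag{9}$$
Introduce
$$N_0=\|V\|,\quad N_1=[V]_\alpha,\quad N_2=\sup_{x\ne y}\frac{|r_x(y)|}{|y-x|^{2\alpha}},\quad N_3=\sup_{x,\,t>0}t^{1/2-\alpha}|Q_tk_x(x)|,$$
and $E=N_3+\mu N_1$. These quantities are finite, because all the functions involved are smooth and $2\alpha<1$.

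Since $k_x=k_y+v\cdot(V(y)-V(x))$, inequality (8) gives
$$|Q_tk_x(y)|\le CE\,t^{(\alpha-1)/2}\big(t^{\alpha/2}+|y-x|^\alpha\big).$$
Writing $Q_t=Q_{t/2}Q_{t/2}$ and using (7), we obtain for $j=0,1,2$ that
$$|\nabla^jQ_tk_x(y)|\le CE\,e^{-t/2}\,t^{(\alpha-1-j)/2}\big(t^{\alpha/2}+|y-x|^\alpha\big).\tag{10}$$
Integrating (10) at $y=x$ gives $|Rk_x(x)|+|\nabla Rk_x(x)|\le CE$.

Next let $s=|y-x|$. In the last identity of (9), use (10) with $j=1$ for $t\le s^2$, and with $j=2$ along the segment from $x$ to $y$ for $t\ge s^2$. This yields
$$|r_x(y)|\le CE\Big(s^\alpha\int_0^{s^2}t^{\alpha/2-1}dt+s\int_{s^2}^\infty t^{\alpha-3/2}dt\Big)\le CE\,s^{2\alpha}.$$
Together with (8) and (9), these bounds show that
$$N_2\le CE,\qquad \|\phi\|+\|\nabla\phi\|+N_1\le C(\mu N_0+E).\tag{11}$$
For $N_1$, we used the definition of $r_x$ when $s\le1$, and $|V(y)-V(x)|\le2\|\nabla\phi\|$ when $s\ge1$.

### C.3 Summing over scales

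Let $\Gamma_t(x)=Q_t(v\cdot r_x)(x)$. Since $H$ is symmetric,
$$Q_tk_x(x)=\Gamma_t(x)+V(x)\cdot Q_t(H_xv)(x).\tag{12}$$
The definition of $r_x$ gives the identity
$$r_x(y)=r_{x'}(y)+r_x(x')+H_{x'}(y)\big(V(x')-V(x)\big).$$
Take the inner product with $v(y)$, apply $Q_t$, and evaluate at $x'$. By (8) and Claim 1,
$$|Q_t(v\cdot r_x)(x')|\le\|\Gamma_t\|+C\mu N_2\,t^{(\alpha-1)/2}|x'-x|^{2\alpha}+C\mu^2N_1\,t^{\alpha-1/2}|x'-x|^\alpha.$$
Integrate against $q_t(x-x')$, and use $N_2+\mu N_1\le CE$. We find
$$\|\Gamma_{2t}\|\le e^{-t}\big(\|\Gamma_t\|+C\mu E\,t^{(3\alpha-1)/2}\big).\tag{13}$$

We have $\|\Gamma_t\|\le C\|v\|N_2t^\alpha\to0$ as $t\to0$. Apply (13) at $t/2,t/4,\dots$, keeping the exponential factor only in the first application. The series is geometric and converges because $3\alpha>1$. Hence
$$\|\Gamma_t\|\le\frac{C\mu E}{3\alpha-1}\,e^{-t/2}\,t^{(3\alpha-1)/2}.$$

With (12) and Claim 1, this gives $N_3\le C\mu^2N_0+C\mu E/(3\alpha-1)$. By (11), $\mu N_1\le C\mu^2N_0+C\mu E$. Adding the two bounds,
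$$E\le C\mu^2N_0+\frac{C\mu}{3\alpha-1}\,E.$$
The hypothesis on $\mu$ lets us absorb the last term, so $E\le C\mu^2N_0$. Then (11) gives $N_0\le1+C\mu N_0$. Hence $N_0\le2$ and $\|\phi\|_{C^1}\le C\mu$, as required.

### C.4 Higher derivatives

For smooth $h$ and $\lambda\ge1$, we have $h=\int_0^\infty e^{(1-\lambda)t}Q_t(\lambda h-Ah)\,dt$. By (7),
$$\|\nabla h\|\le C\lambda^{-1/2}\big(\lambda\|h\|+\|Ah\|\big).$$
Let $M_u=1+\|u\|_{C^3}$ and $j\in\{1,2\}$. Differentiating $A\phi=\phi-v\cdot V$ gives
$$\|A\nabla^j\phi\|\le CM_u\big(1+\|\phi\|_{C^j}+\|\nabla^{j+1}\phi\|\big).$$
Take $h=\nabla^j\phi$ and $\sqrt\lambda=2C^2M_u$. Absorbing the top derivative yields $\|\nabla^{j+1}\phi\|\le CM_u(1+\|\phi\|_{C^j})$. Applying this for $j=1$ and then $j=2$ completes the proof. ∎

## D Proof of Corollary 1

Under (i) with $\alpha\le2/5$, combine Theorem 2 with Theorem 1(a). For larger $\alpha$, first use $[u]_{2/5}\le2\|u\|+[u]_\alpha$. Under (ii), choose $\alpha=\frac13+\frac1{15\log(eG/\nu)}$. Then
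$$[u]_\alpha\le(2\nu)^{1-\alpha}G^\alpha\le3(\nu^2G)^{1/3}\le15(3\alpha-1)P^{-1/3},$$
and the same two theorems apply.

It remains to bound $T$ for approximate local minima. This is a standard saddle escape argument (compare [10, 4]), included for completeness. Start the $(-\nabla F)$-diffusion $Y$ at $x\notin U$. Put $r=\xi^{-1/3}$, $t=\epsilon^{-1}\log\xi$ and $N_s=\sqrt2\,\Sigma^{1/2}B_s$. All inequalities below hold for $\xi\ge\mathrm{poly}(d,\kappa,L,1/\epsilon)$.

By Doob's inequality, the event $\mathcal E=\{\sup_{s\le t}|N_s|\le r/2\}$ fails with probability at most $8td\kappa/(\xi r^2)\le1/4$. Let $\mathcal S$ be the event that $|Y_s-x|\le r$ for all $s\le t$. There are two cases.

*Case $|\nabla F(x)|>\epsilon$.* On $\mathcal E\cap\mathcal S$ we would have $|Y_t-x|\ge t(\epsilon-Lr)-r/2>r$. So this intersection is empty.

*Case $\nabla^2F(x)e=-\gamma e$ with $|e|=1$ and $\sqrt\epsilon<\gamma\le L$.* On $\mathcal S$, the process $y_s=e\cdot(Y_s-x)$ satisfies
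$$dy_s=(\gamma y_s-e\cdot\nabla F(x)+\varrho_s)\,ds+e\cdot dN_s,\qquad|\varrho_s|\le Lr^2.$$
The variable $\mathcal G=\int_0^t\exp(-\gamma s)\,e\cdot(dN_s-\nabla F(x)\,ds)$ is Gaussian, with variance at least $1/(2\xi L)$. Variation of constants shows that on $\mathcal S$,
$$|\mathcal G|\le r\exp(-\gamma t)+Lr^2/\gamma\le2Lr^2/\sqrt\epsilon.$$
Hence $\mathbb P(\mathcal S)\le2Lr^2\sqrt{2\xi L/\epsilon}\le1/4$.

In both cases $\mathcal E\setminus\mathcal S$ has probability at least $1/2$, and on this event $\int_0^t|\nabla F(Y_s)|\,ds\ge r/2$. By Itô's formula and the Cauchy–Schwarz inequality,
$$\mathbb E\,F(Y_t)-F(x)\le-\frac{r^2}{8t}+\frac{td\kappa L}{\xi}\le-\frac{r^2}{16t}.$$
Since $|F|\le L$, optional stopping at multiples of $t$ bounds the expected hitting time of $U$ by $32Lt^2/r^2\le\xi$. Finally, $\nabla F$ and $\nabla^2F$ are $L$-Lipschitz, so every point of $U_{\epsilon/(3L)}$ is a $2\epsilon$-approximate local minimum. ∎

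## E Proof of Lemma 2

Write $\Sigma[k]=k^\top\Sigma k$.

**Choice of frequencies.** For each coordinate vector $e_j$, there is a unit eigenvector $m_j$ of $\Sigma$, for its largest or smallest eigenvalue, with $|\Sigma[e_j]-\Sigma[m_j]|\ge\delta/2$. Put $\bar p_j=(e_j+m_j)/2$ and $\bar q_j=(e_j-m_j)/2$. Then
$$\bar p_j\perp\bar q_j,\qquad \bar p_j+\bar q_j=e_j,\qquad|\bar p_j^\top\Sigma\bar q_j|\ge\delta/8.$$
By orthogonality, $|\bar p_j^\top\Sigma\bar q_j|=|\bar p_j^\top(\Sigma-I/\xi)\bar q_j|\le\delta|\bar p_j||\bar q_j|$. Both vectors therefore have length in $[1/8,1]$.

For numbers $s_j\in[1,2]$, put $p_j=s_j\bar p_j$, $q_j=s_j\bar q_j$ and $n_j=s_je_j$. Let $\Lambda$ be the list of the $6d$ vectors $\pm p_j,\pm q_j,\pm n_j$. A sum of at most three entries of $\Lambda$, with repetition allowed, has the form $\sum_js_jz_j$ with $z_j\in\mathbb Z\bar p_j+\mathbb Z\bar q_j$. All the $z_j$ vanish only for the pairs $\{k,-k\}$ and the triples $\pm\{p_j,q_j,-n_j\}$. For every other sum, some $|z_j|\ge1/8$.

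If the $s_j$ are independent and uniform, each of these other sums has length less than $c$ with probability at most $16c$. There are at most $(7d)^3$ sums. We can therefore fix the $s_j$ so that all the other sums have length at least $1/(32(7d)^3)$.

**The potential and its correctors.** Define
$$\gamma_j=\frac{s_j\,|p_j|^2|q_j|^2\;p_j^\top\Sigma q_j}{2\,\Sigma[p_j]\,\Sigma[q_j]\,\Sigma[n_j]}.$$
Since $\Sigma[k]\le|k|^2$, we have $|\gamma_j|\ge\delta/16$. Let
$$\Psi(x,y)=\sum_{j=1}^d\Big(\psi(x)\cos(p_j\cdot y)+\psi(x)\cos(q_j\cdot y)+\frac{h_j(x)}{\gamma_j}\sin(n_j\cdot y)\Big)=\sum_{k\in\Lambda}\Psi_k(x)e^{ik\cdot y}.$$
With $x$ as a parameter, we seek real trigonometric polynomials in $y$ that solve
$$A_y\chi_1=\nabla_y\Psi,\qquad A_y\chi_2=(D_y\chi_1)\nabla_y\Psi,\qquad A_y\chi_3=(D_y\chi_2)\nabla_y\Psi+h(x).\tag{14}$$
Each equation is solvable if its right-hand side has no constant term: divide the coefficient of $e^{ik\cdot y}$ by $-\Sigma[k]$.

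The first equation gives $\chi_1=-\sum_kik\,\Psi_ke^{ik\cdot y}/\Sigma[k]$, and so
$$(D_y\chi_1)\nabla_y\Psi=\sum_{k,l}\frac{i\,(k\cdot l)\,k}{\Sigma[k]}\,\Psi_k\Psi_l\,e^{i(k+l)\cdot y}.$$
The terms with $l=-k$ cancel under $k\mapsto-k$. Thus the second equation is solvable. The constant term of $(D_y\chi_2)\nabla_y\Psi$ is then
$$-i\sum_{k+l+m=0}\Psi_k\Psi_l\Psi_m\,\frac{(k\cdot l)\,|m|^2\,\Sigma[l]\;k}{\Sigma[k]\,\Sigma[l]\,\Sigma[m]}.\tag{15}$$

Only the triples $\pm\{p_j,q_j,-n_j\}$ contribute. Drop the index $j$ from the frequencies. Of the six orderings of $\{p,q,-n\}$, the two with $\{k,l\}=\{p,q\}$ give zero. The numerators of the other four add up to
$$|p|^2|q|^2\big(-\Sigma[n]\,p-\Sigma[n]\,q+\Sigma[p]\,n+\Sigma[q]\,n\big)=-2|p|^2|q|^2\,(p^\top\Sigma q)\,n.$$
The six fractions therefore sum to $-4\gamma_je_j$. Since $\psi^2h=h$, we have $-i\,\Psi_p\Psi_q\Psi_{-n}=h_j/(8\gamma_j)$. So this triple contributes $-h_je_j/2$, and its negative contributes the same. Hence (15) equals $-h(x)$, and the third equation is solvable.

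The functions $\Psi,\chi_1,\chi_2,\chi_3$ have polynomially many terms. Their nonzero frequencies have length between $1/(32(7d)^3)$ and $6$. Their $C^3$ norms on $\mathbb R^{2d}$ are therefore at most $C_*$.

**The error.** Put $X=\sigma\chi_1+\sigma^2\chi_2+\sigma^3\chi_3$ and $\chi(x)=\omega^{-1}X(x,\omega x)$. The stated bounds on $\chi$ are immediate. Evaluating at $y=\omega x$, we have
$$\mathcal L_{b_0-\nabla u}(\mathrm{id}+\chi)=A\chi+(I+D\chi)(b_0-\nabla u)=b_0+\omega\big(A_yX-\sigma(I+D_yX)\nabla_y\Psi\big)+\mathcal R.$$
The remainder $\mathcal R$ consists of $(D\chi)b_0$ and the terms with a derivative in the slow variable $x$. Thus $\|\mathcal R\|\le C_*|\sigma|(1+\|b_0\|)$. By (14),
$$A_yX-\sigma(I+D_yX)\nabla_y\Psi=\sigma^3h-\sigma^4(D_y\chi_3)\nabla_y\Psi.$$
This proves (4). ∎

## F Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Let $\Psi$ be given by Lemma 2 for $h=b+\nabla F$ and $\psi=1$, with $L$ large enough. Fix an integer $N$. For frequencies $\omega_1\ge1$ and $\omega_i\ge2\omega_{i-1}$, define
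$$u_i(x)=(N\omega_i)^{-1/3}\Psi(x,\omega_ix),\qquad b^{(i)}=-\nabla(F+u_1+\dots+u_i)+(1-i/N)\,h.$$
Then $b^{(0)}=b$. Suppose that $\omega_1,\dots,\omega_{i-1}$ have been chosen so that $b^{(i-1)}$ imitates $b$ with accuracy $(i-1)\theta/N$.

Apply Lemma 2 with $b_0=b^{(i-1)}-h/N$ and $\sigma^3\omega_i=1/N$. It shows that $b^{(i)}$ imitates $b^{(i-1)}$ with accuracy tending to zero as $\omega_i\to\infty$. By Lemma 1(b), a large enough $\omega_i$ makes $b^{(i)}$ imitate $b$ with accuracy $i\theta/N$. After $N$ steps, $u=\sum_iu_i$ has the required imitation property.

For $s=|x-y|$, there are constants $K,K'$ depending only on $\Psi$ such that
$$|u(x)-u(y)|\le KN^{-1/3}\sum_i\omega_i^{-1/3}\min\{1,\omega_is\}\le K'N^{-1/3}s^{1/3}.$$
Here the sums over $\omega_i\le1/s$ and over $\omega_i>1/s$ are both bounded by geometric series. Similarly $\|u\|\le K'N^{-1/3}$. Taking $N$ large completes the proof. ∎

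**Proof of Corollary 2.** For (a), apply Theorem 3 to $b=-\nabla F+\beta h_*$, with $\beta=C\max\{K,L\}$ and $\theta=\min\{\nu,1/C\}$. Then apply Theorem 1(b).

For (b), let $\Psi_*$ be given by Lemma 2 for $h_*$ and a radial cutoff $\psi$ supported in $\{1\le|x|\le2\}$. Both have $C^3$ norm at most $C$, so $C_0:=1+\|\Psi_*\|_{C^3}\le C_*$. For $|s|\le1$ and $\omega\ge1$, put
$$u_{s,\omega}(x)=\frac{s}{C_0}\,\Psi_*(x,\omega x),\qquad \beta=\frac{s^3\omega}{C_0^3}.$$
Then $\|u_{s,\omega}\|\le|s|$ and $\|\nabla u_{s,\omega}\|\le2|s|\omega$.

If $|\beta|\ge2L$, the field $b=-\nabla F+\beta h_*$ has $\|b\|\ge|\beta|/2$. By (4), $-\nabla(F+u_{s,\omega})$ then imitates $b$ with accuracy $C_*|s|$. Theorem 1(b) now shows that if $|s|\le1/C_*$, $|s|^3\omega\ge C_*$ and $\eta\le1/\mathrm{poly}(C_*,\omega,M)$, then
$$\mathbb P(\text{the wall is crossed within }k\text{ steps})\le(1+\eta k)\exp(-|s|^3\omega/C_*).\tag{16}$$
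Take $s=\nu$ and $\omega=G/(2\nu)$. Since $\nu^2G\ge1$, both $\omega$ and $M$ are at most $\mathrm{poly}(C_*,G)$. This proves (b). ∎

## G Proof of Theorem 4

(a) The error $u=f-F$ vanishes outside the ball of radius $2$, and both $u$ and $\nabla u$ are $2M$-Lipschitz. That ball has a $1/(M\sqrt n)$-net with at most $(6M\sqrt n)^d$ points. Apply Hoeffding's inequality to $u$ and its partial derivatives at every point of the net. With probability at least $1-p$,
$$\|u\|\le\nu,\qquad\|\nabla u\|\le G\nu,\qquad\text{where }\ \nu=C\sqrt{\log(Mn/p)/n}.$$
Condition (ii) of Corollary 1 becomes $\nu^3G\log^3(eG)\le1/P$, where $P\le\mathrm{poly}(\xi)$. The assumed sample size implies this condition.

(b) Let $a$ be uniform on $\{-1,1\}$ and let $\omega=G/2$. In the notation of Appendix F, define
$$\ell(x;a)=F(x)+u_{a,\omega}(x).$$
This loss has population risk $F$ and satisfies Assumption 2 with $M\le C_*G^3$. Its empirical risk is $F+u_{\bar a,\omega}$, where $\bar a$ is the sample mean.

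By the central limit theorem, for all $n$ above a universal constant,
$$\mathbb P\big(0.05/\sqrt n\le|\bar a|\le10/\sqrt n\big)\ge0.9.$$
On this event, the stated range of $n$ ensures that $s=\bar a$ satisfies the hypotheses of (16), after enlarging $C_*$. That bound holds for either sign of $s$, and its exponent is at least $G/(C_*n^{3/2})$ in absolute value. This completes the proof. ∎
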